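# Relative Stein Pessimism: Data from a Behavior Policy Beat the Worst-Case Rate of Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning (RL) usually treat the sampling distribution as arbitrary, even when it is the occupancy measure of a behavior policy. We show that ignoring this structure can cost a factor of the horizon in sample size. Consider $S$ states, $A$ actions, horizon $H=1/(1-\gamma)$, single-policy concentrability $C^\star$, and $T$ transitions drawn from the discounted occupancy of an unknown policy. For this model, Koppel et al. (2024) state a sub-optimality bound of $\tilde O(\sqrt{H^4SC^\star/T}+H^4SC^\star/T)$, and the best known bound is $\tilde O(\sqrt{H^3SC^\star/T})$. We prove that the minimax sub-optimality is, up to absolute constants,

$$\min\left\{H,\ \sqrt{\frac{H^3S\,(C^\star-1)\log(2\min\{C^\star,A\})}{T}}+\frac{H^2S}{T}\right\}$$

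for every $C^\star\ge1$ and every $T$. For near-expert data, this is smaller by a factor $\sqrt H$ than what any algorithm can guarantee under arbitrary sampling. The rate is attained by a concave program whose penalty is a Stein discrepancy between the reweighted batch and the raw batch.

## 1. Introduction

In offline RL, a policy for a Markov decision process (MDP) is chosen from transitions logged by a different, *behavior* policy. The usual remedy for the resulting distribution mismatch is pessimism, which lowers each value estimate by a measure of its uncertainty. The data then need to cover only one optimal policy, and this coverage is measured by a coefficient $C^\star\ge1$.

Rashidinejad et al. (2021) obtained sub-optimality $\tilde O(\sqrt{H^5SC^\star/T})$ with a Hoeffding penalty. Koppel et al. (2024) introduced a penalty based on Stein discrepancy, and their Theorem 4.3 replaces $H^5$ by $H^4$. Li et al. (2024) reached $H^3$ with a Bernstein penalty. Their bound is optimal up to logarithms when $C^\star$ is bounded away from one, and it remains the reference result (Chen et al., 2026).

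These bounds do not improve as $C^\star\to1$, although the lower bound of Rashidinejad et al. scales with $C^\star-1$. Nor do they exploit the fact, which is part of the model of Koppel et al., that the batch comes from a policy acting in the same MDP. We therefore ask:

*Is a batch generated by a policy more informative than an arbitrary batch with the same coverage? If so, what is the optimal rate?*

All occupancy measures with a common initial distribution satisfy the same Stein identity. The raw batch can therefore serve as a control variate for any reweighting of itself. Only the noise in the *difference* between the two matters, and we show that its total variance is proportional to $C^\star-1$. We call the resulting method *relative Stein pessimism* (RSP). Our **contributions** are to:

- define a relative Stein discrepancy that is computable in polynomial time without a score function, the behavior policy, or the initial distribution (Sec. 3);
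- prove the upper bound in the abstract, with no hidden logarithms or burn-in (Theorem 4.2), and a high-probability version that does not need $C^\star$ (Theorem 4.3);
- prove a matching lower bound (Theorem 4.4);
- show that the rate is unattainable under arbitrary sampling, so it cannot follow from any theorem that assumes concentrability alone (Sec. 5).

Appendix A compares rates and credits the ideas we build on.

## 2. Problem Formulation

The MDP has finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A$. It has transition rows $P_{s,a}$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. Put $H=1/(1-\gamma)$ and $\rho f=\sum_s\rho(s)f(s)$. A policy $\pi:\mathcal S\to\Delta(\mathcal A)$ has value $V_\pi$, objective $J(\pi)=\rho V_\pi$, and occupancy measure

$$\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid s_0\sim\rho,\pi).$$

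Let $\pi^\star$ be a deterministic optimal policy, with values $V^\star,Q^\star$. Throughout, $\lesssim$ hides **absolute constants only**, and $K\ge1$ is an absolute constant that may change between occurrences.

### 2.1. Offline Reinforcement Learning

We use the data model of Koppel et al. (2024, Eq. 2.4 and Theorem 4.3). The batch $\mathcal D=\{(s_i,a_i,r_i,s_i')\}_{i=1}^T$ consists of independent draws

$$(s_i,a_i)\sim\mu_b:=\mu_{\pi_b},\qquad r_i=r(s_i,a_i),\qquad s_i'\sim P_{s_i,a_i},\tag{2.1}$$

for an unknown behavior policy $\pi_b$. Let $n(s,a)$ count the occurrences of $(s,a)$. With $0/0=0$, define

$$w^\star=\mu_{\pi^\star}/\mu_b,\qquad C^\star=\max_{s,a}w^\star(s,a),\qquad L_C=\log(2\min\{C,A\}).$$

For a function $\phi$ of a transition, write

$$\langle\phi\rangle=\frac HT\sum_{i=1}^T\phi(s_i,a_i,s_i').$$

Inside these brackets, a function of the state alone is evaluated at $s_i$.

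### 2.2. Pessimism in Offline RL

The penalties mentioned above bound the error $|(P_{s,a}-\hat P_{s,a})V|$ of the empirical model at each pair. Their analyses sum these bounds along $\pi^\star$. The sum is in general of order $T^{-1/2}$ even when $\pi_b=\pi^\star$.

Sampling from a policy gives more structure. A telescoping sum shows that, for every policy $\pi$ and every $f:\mathcal S\to\mathbb R$,

$$\mathbb E_{(s,a)\sim\mu_\pi,\ s'\sim P_{s,a}}\big[\gamma f(s')-f(s)\big]=-(1-\gamma)\,\rho f.\tag{2.2}$$

So the remainder $\mu_b-\mu_{\pi^\star}/C^\star$ is itself a flow, started from $(1-1/C^\star)\rho$. Informally, the non-expert data form a small fraction of *trajectories*. Under arbitrary sampling they are only a small fraction of *transitions*, and these can be placed so as to confuse $H$ times as many trajectories.

## 3. Relative Stein Pessimism

### 3.1. Relative Stein Discrepancy (RSD)

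Let $\mathcal F=[-1,1]^{\mathcal S}$. Define the Stein operator and its energy by

$$\mathbb Af=\gamma f(s')-f(s),\qquad \Gamma f=\gamma\big(f(s')-f(s)\big)^2+(1-\gamma)f(s)^2.$$

Fix $C\ge1$ and put $\epsilon=1-1/C$. The candidate density ratios are

$$\mathcal W_C=\Big\{w\ge0:\ \sum_aw(s,a)\le C\ \text{ for all }s\Big\}.$$

Since $\pi^\star$ is deterministic, $w^\star\in\mathcal W_C$ whenever $C\ge C^\star$. To each $w$ attach the weight

$$\omega=(1-w/C)+\epsilon w,$$

which is the smallest affine majorant of $|w-1|$ on $[0,C]$. For $\lambda>0$, define

$$\mathrm{RSD}(w)=\max_{f\in\mathcal F}\ \big\langle (w-1)\,\mathbb Af-\lambda\,\omega\,\Gamma f\big\rangle\ \ge0.\tag{3.1}$$

If $w$ is the density ratio of a policy, the first term has mean zero by (2.2), because $\rho$ cancels. The second term discounts test functions that vary strongly where $w$ differs from one.

### 3.2. Pessimistic algorithms

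Define the pessimistic improvement over the behavior policy, and the policy induced by $w$:

$$\Phi(w)=\frac1T\sum_{i=1}^T\big(w(s_i,a_i)-1\big)r_i-2\,\mathrm{RSD}(w),\qquad \pi_w(a\mid s)\propto n(s,a)\big(w(s,a)+35\lambda\big).$$

At states with no samples, $\pi_w$ is arbitrary. The term $35\lambda$ makes $\pi_w$ follow the logged actions at states to which $w$ gives little weight.

For the analysis only, let $\hat G=\frac1T\sum_i[V^\star(s_i)-Q^\star(s_i,a_i)]$.

**Proposition 3.1.** *There is an absolute constant $\alpha$ such that, for each $z\ge0$, the following holds with probability at least $1-e^{-z}$. For all $C\ge1$ and $0<\lambda\le1/300$, with*

$$\zeta=\lambda\epsilon+\frac{HC(SL_C+z)}{\lambda T},$$

*(i) every $w\in\mathcal W_C$ satisfies $J(\pi^\star)-J(\pi_w)\lesssim H\big(\hat G-\Phi(w)+\alpha\zeta\big)$;*

*(ii) if $C\ge C^\star$, then $\Phi(w^\star)\ge\hat G-\alpha\zeta$.*

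The proof is in Appendix C. Part (i) needs no coverage, and $\hat G$ does not depend on $C$. This allows $C$ to be selected from the data.

- **Algorithm 1 (RSP).** Given $C\ge1$ and $\iota\ge0$, set
$$\tau=\frac{HC(SL_C+\iota)}T,\qquad\lambda=\frac1{300}\sqrt{\frac{\tau}{\epsilon+\tau}}.\tag{3.2}$$
Compute $\hat w\in\arg\max_{w\in\mathcal W_C}\Phi(w)$ and return $\pi_{\hat w}$.

- **Algorithm 2 (Adaptive RSP).** Given $\delta\in(0,1)$, run Algorithm 1 with $\iota=\log(1/\delta)$ for each $C=1+2^j/T$, $0\le j\le\lceil2\log_2T\rceil$. Return the policy from the run with the largest score $\Phi(\hat w)-\alpha(\lambda\epsilon+\tau/\lambda)$.

**Computational Effort.** RSD is a maximum of functions affine in $w$, so $\Phi$ is concave. Only the coordinates of $w$ at observed pairs matter. Evaluating (3.1) is a concave quadratic program over a cube in $\mathbb R^S$, and its solution gives a supergradient of $\Phi$. The ellipsoid method therefore maximizes $\Phi$ to accuracy $1/T$ in polynomial time. An error of this size changes only the constants below.

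## 4. Convergence

**Assumption 4.1.** *(Single-Policy Concentrability) The batch follows (2.1), and $C^\star<\infty$.*

**Theorem 4.2.** *Under Assumption 4.1, Algorithm 1 with $\iota=0$ and any $C\ge C^\star$ returns a policy $\hat\pi$ with*

$$\mathbb E_{\mathcal D}\big[J(\pi^\star)-J(\hat\pi)\big]\lesssim\sqrt{\frac{S(C-1)L_C}{(1-\gamma)^3T}}+\frac{S}{(1-\gamma)^2T}.\tag{4.1}$$

The proof is in Appendix D. Take $C=C^\star$ and compare with Theorem 4.3 of Koppel et al. The leading term gains a factor $\sqrt H$ and has $C^\star-1$ in place of $C^\star$. The second term gains a factor $H^2C^\star$.

Compared with the bound $\tilde O(\sqrt{H^3SC^\star/T})$ of Li et al., $C^\star$ again becomes $C^\star-1$, and all logarithms of $S$, $H$ and $T$ disappear. For bounded $C^\star$, no logarithm remains, however many actions there are.

**Theorem 4.3.** *Under Assumption 4.1, Algorithm 2 returns a policy $\hat\pi$ such that, with probability at least $1-\delta$,*

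$$J(\pi^\star)-J(\hat\pi)\lesssim\sqrt{\frac{(C^\star-1)\big(SL_{C^\star}+\log\frac1\delta\big)}{(1-\gamma)^3T}}+\frac{S+\log\frac1\delta}{(1-\gamma)^2T}.$$

This is also proved in Appendix D. Rashidinejad et al. asked whether one algorithm can be optimal over the whole range of $C^\star$ without knowing it. For data from a behavior policy, taking $\delta=1/T$ gives (4.1) at $C=C^\star$ whenever $S\ge\log T$, and gives it up to a factor $\log T$ otherwise. We make no claim about their conjecture that pessimistic value iteration is such an algorithm.

**Theorem 4.4.** *Let $S\ge4$, $A\ge2$, $\gamma\ge1/2$, $C\ge1$ and $T\ge1$. For every algorithm there are an MDP and a behavior policy with $C^\star\le C$ such that, under (2.1),*

$$\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\gtrsim\min\left\{\frac1{1-\gamma},\ \sqrt{\frac{S(C-1)L_C}{(1-\gamma)^3T}}+\frac{S}{(1-\gamma)^2T}\right\}.$$

The proof is in Appendix E. Sub-optimality never exceeds $H$, so Theorems 4.2 and 4.4 determine the minimax rate, including its logarithm.

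## 5. Comparison with Arbitrary Sampling

The next result shows that the gain comes from the sampling model (2.1).

**Proposition 5.1.** *Let $S\ge4$, $A\ge2$, $\gamma\ge1/2$ and $C>1$. Put*

$$\theta=\min\{1,H(C-1)\},\qquad k=\min\big\{A,\max\{2,\lfloor1+H(C-1)\rfloor\}\big\}.$$

*If $\mu_b$ may be any distribution with $\mu_{\pi^\star}\le C\mu_b$, then every algorithm has worst-case expected sub-optimality*

$$\gtrsim H\min\big\{\theta,\sqrt{HSC\theta\log k/T}\big\}.$$

The proof is in Appendix E. For $1<C\le1+1/H$ and $T\ge HS/(C-1)$, the minimax sub-optimality is thus

$$\asymp\sqrt{\frac{H^3S(C-1)}T}\ \text{ under (2.1)},\qquad\gtrsim\sqrt{\frac{H^4S(C-1)}T}\ \text{ under arbitrary sampling}.$$

The sample sizes needed for a given small error differ by a factor of order at least $H$. A gap persists away from expert data: for $C=2$, $A\ge H$ and $T\ge HS\log H$, the two rates differ by a factor $\gtrsim\sqrt{\log H}$.

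## 6. Conclusions

A Stein discrepancy applied to the whole batch, and measured relative to the behavior policy, gives the optimal rate for policy-generated data at every level of coverage. The analysis requires independent transitions and a common initial distribution for logging and evaluation. We do not treat single Markovian trajectories or the clipped coefficient of Li et al. The constants are not optimized, and we report no experiments.

## A. Expanded Literature Review

| Reference | Sampling | Bound | Sub-optimality |
|---|---|---|---|
| Rashidinejad et al. (2021) | arbitrary | upper | $\tilde O(\sqrt{H^5SC^\star/T})$ |
| Koppel et al. (2024) | policy | upper | $\tilde O(\sqrt{H^4SC^\star/T}+H^4SC^\star/T)$ |
| Li et al. (2024) | arbitrary | upper | $\tilde O(\sqrt{H^3SC^\star/T})$ |
| Rashidinejad et al. (2021) | arbitrary | lower | $\sqrt{H^3S(C^\star-1)/T}+H^2S/T$ |
| **This work** | policy | **both** | $\sqrt{H^3S(C^\star-1)L_{C^\star}/T}+H^2S/T$ |

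*Table 1: All rates are truncated at $H$. Rashidinejad et al. also obtain $\tilde O(H^4S/T)$ when $C^\star-1$ is of order $1/T$. The bound of Li et al. also holds with a clipped coefficient that can be smaller than $C^\star$.*

The use of a Stein discrepancy as a pessimistic penalty is due to Koppel et al., though our proofs use none of their results. Stein operators built from Markov generators go back to Barbour (1990), and computable Stein discrepancies to Gorham & Mackey (2015).

Fitting density ratios by testing the flow equation is due to Liu et al. (2018) and Uehara et al. (2020). Zhan et al. (2022) and Ozdaglar et al. (2023) optimize policies this way under single-policy coverage. The program of Ozdaglar et al., with norm-bounded ratios and a relaxed flow constraint, is the closest algorithm to ours. Pessimism relative to the behavior policy appears in Petrik et al. (2016) and Cheng et al. (2022). Our additions are the centering of the flow test at the raw batch and the weighted energy term in (3.1).

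Our energy estimates are forms of the total-variance argument of Azar et al. (2013); Xi & Xie (2026) use a version with Bellman residuals. Localization by a negative quadratic term follows Liang et al. (2015). Rates that are tight up to constants were recently found for online episodic RL (Zamir et al., 2026) and for generative models (Zurek & Chen, 2026). Xiao et al. (2022) and Foster et al. (2022) study policy-generated data in the context of hardness results.

## B. Technical Preliminaries

A bar denotes conditional expectation over $s'\sim P_{s,a}$. Thus $\bar{\mathbb A}f=\gamma P_{s,a}f-f(s)$, and the transition noise is

$$Nf=\mathbb Af-\bar{\mathbb A}f=\gamma\big(f(s')-P_{s,a}f\big).$$

Expanding the square gives

$$\Gamma f=\mathbb A(f^2)-2f\,\mathbb Af,\qquad\Gamma f-\bar\Gamma f=N(f^2)-2f\,Nf.\tag{B.1}$$

For $f\in\mathcal F$, Jensen's inequality and the bound $|x^2-y^2|\le2|x-y|$ on $[-1,1]$ give

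$$(\mathbb Af)^2\le\Gamma f,\qquad\mathbb E[(Nf)^2\mid s,a]\le\bar\Gamma f,\qquad\Gamma(f^2)\le4\,\Gamma f.\tag{B.2}$$

For $w\in[0,C]$, direct calculation gives

$$w-1=\epsilon w-(1-w/C),\qquad\omega=2\epsilon+(2\epsilon-1)(w-1),\qquad\max\{\epsilon,|w-1|\}\le\omega\le w+1.\tag{B.3}$$

We use Bernstein's inequality in its maximal form (Freedman, 1975). Take independent centered variables bounded by $1$ in absolute value, with total variance at most $m$. With probability at least $1-2e^{-t}$, all their partial sums are at most $\sqrt{2mt}+t$ in absolute value.

## C. Technical Lemmas, Propositions, and Their Proofs

### C.1. Uniform concentration

The first lemma turns a bound for each test function into a bound for all of them.

**Lemma C.1.** *Let $q$ be a fixed positive semidefinite quadratic form on $\mathbb R^S$, and let $k\ge1$. Let $\mathcal P$ be a finite family of random polynomials of degree at most two that vanish at $0$. Suppose that for each $f\in\mathcal F$ and $t\ge0$, with probability at least $1-4e^{-t}$, all $p\in\mathcal P$ satisfy*

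$$p(f)\lesssim q(f)/k+S\log(2k)+t,\qquad|p(f)|\lesssim q(f)+S\log(2k)+t.$$

*Then for each $z\ge0$, with probability at least $1-e^{-z}$,*

$$p(f)\lesssim q(f)/k+S\log(2k)+z\qquad\text{for all }f\in\mathcal F,\ p\in\mathcal P.$$

*Proof.* Put $t_0=z+3+S\log(30k)$. For $j\ge0$, let $\mathcal F_j=\{f\in\mathcal F:q(f)\le k2^jt_0\}$. This is a symmetric convex body. By volume comparison, it contains a set $\mathcal N_j$ of size at most $(30k)^S$ with $\mathcal F_j\subset\mathcal N_j+\frac1{10k}\mathcal F_j$.

Apply the hypothesis at each point of each $\mathcal N_j$, with $t=2^jt_0$. The total failure probability is at most $8(30k)^Se^{-t_0}\le e^{-z}$. Outside the failure event, $p\lesssim2^jt_0$ and $|p|\lesssim k2^jt_0$ on $\mathcal N_j$.

Let $M=\max_{\mathcal F_j}|p|$. The linear and quadratic parts of $p$ are its odd and even parts, so both are bounded by $M$ on $\mathcal F_j$. By polarization, the associated bilinear form is bounded by $2M$ on $\mathcal F_j\times\mathcal F_j$. Moving from $f\in\mathcal F_j$ to its net point therefore changes $p$ by at most $5M/(10k)=M/(2k)$.

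This gives first $M\lesssim k2^jt_0$, and then $p\lesssim2^jt_0$ on all of $\mathcal F_j$. The least $j$ with $f\in\mathcal F_j$ satisfies $2^jt_0\le t_0+2q(f)/k$. ∎

**Lemma C.2.** *Let $X_1,\dots,X_T$ be independent centered random linear forms with $|X_i|\le1$ on $\mathcal F$. With probability at least $1-e^{-z}$, for all $f\in\mathcal F$ and $\lambda\in(0,1]$,*

$$\Big|\sum_iX_i(f)\Big|\le\lambda\sum_iX_i(f)^2+\frac{K(S+z)}\lambda.$$

*Proof.* Let $q=\sum_i\mathbb EX_i^2$ and $p=\sum_iX_i-\sum_iX_i^2+q/2$. Fix $f$. With probability at least $1-4e^{-t}$, Bernstein's inequality bounds both $|\sum_iX_i|$ and $|\sum_iX_i^2-q|$ by $q/4+3t$. Then $p\le6t$ and $|p|\le q+6t$.

Lemma C.1, with $k$ a large absolute constant, gives $p\le q/2+K(S+z)$ on $\mathcal F$. Evaluate this at $\pm\lambda f$ and divide by $\lambda$. ∎

Write $v=(1-\gamma)V^\star\in[0,1]^{\mathcal S}$.

**Lemma C.3.** *There is an absolute constant $K_0\ge1$ such that, for each $z\ge0$, the following holds with probability at least $1-e^{-z}$. For all $C\ge1$, $\lambda\in(0,1]$, $w\in\mathcal W_C$, $f,h\in\mathcal F$ and $\beta\ge K_0HC(SL_C+z)/(\lambda T)$:*

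*(a) $|\langle wh\,Nf\rangle|+|\langle h\,Nf\rangle|\le\lambda\langle(w+1)\bar\Gamma f\rangle+\beta$;*

*(b) $|\langle(1-w/C)h\,Nf\rangle|\le\lambda\langle(1-w/C)\bar\Gamma f\rangle+\beta$, provided $f\in\{v,v^2\}$;*

*(c) $|\langle\mathbb Af\rangle+\rho f|\le\lambda\langle\Gamma f\rangle+\lambda(\rho f)^2+\beta$;*

*(d) $\mathrm{RSD}(w^\star)\le\beta$, provided $C\ge C^\star$.*

*Proof.* Since $SL_C\ge\log2$, it suffices to bound the failure probability by $Ke^{-z}$.

For (a) and (b), condition on all the pairs $(s_i,a_i)$. Define

$$Y_{sa}(f)=\tfrac12\sum_{i:(s_i,a_i)=(s,a)}Nf(s_i,a_i,s_i'),\qquad m_{sa}(f)=n(s,a)\,\bar\Gamma f(s,a).$$

Put $Y_s=\sum_aY_{sa}$, $m_s=\sum_am_{sa}$ and $q=\sum_sm_s$. Add a dummy action $\emptyset$ with $Y_{s\emptyset}=m_{s\emptyset}=0$. The summands of $Y_{sa}$ are independent, centered and bounded by $1$. By (B.2) and the bound $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm Y_{sa}}\le e^{m_{sa}}$.

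*(a)* Fix $f$ and let $Z_s=\max_a(|Y_{sa}|-m_{sa})_+$. We first prove a bound that does not involve the number of actions:

$$\mathbb Ee^{Z_s}\le2+8m_s.\tag{C.1}$$

Take $y=\pm Y_{sa}$. If $m_{sa}\ge1$, then $\mathbb Ee^{y-m_{sa}}\le1\le m_{sa}$. If $m_{sa}<1$, use

$$e^{y-m_{sa}}\le e^y\le2+2(e^y-1-y).$$

The last term is nonnegative, with mean at most $2(e^{m_{sa}}-1)\le4m_{sa}$. So $e^{Z_s}$ is at most $2$ plus a sum, over actions and signs, of nonnegative terms with means at most $4m_{sa}$. This proves (C.1).

For $k\ge1$ we have $2+8m_s\le8ke^{m_s/k}$. The $Z_s$ are independent, so with probability at least $1-e^{-t}$,

$$\sum_sZ_s\le q/k+S\log(8k)+t.$$

Consider the polynomials $p=\sum_s(\pm Y_{s\sigma(s)}-m_{s\sigma(s)})$, over all choices of signs and all selections $\sigma:\mathcal S\to\mathcal A\cup\{\emptyset\}$. They satisfy $p\le\sum_sZ_s$ and $|p|\le\sum_sZ_s+2q$. By Lemma C.1, with probability at least $1-e^{-z}$, for all $f$ and $\sigma$,

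$$\sum_s|Y_{s\sigma(s)}|\lesssim\sum_sm_{s\sigma(s)}+q/k+S\log(2k)+z.\tag{C.2}$$

We use (C.2) in three ways.

1. Apply it with $k=2^j$ and $z+j$ in place of $z$, for every $j\ge0$. Then (C.2) holds with $k=C$ for all $C\ge1$ simultaneously.
2. For each fixed $\sigma$, apply it with $k=1$ to the samples at the pairs $(s,\sigma(s))$ alone. A union bound over the $(A+1)^S$ selections gives $\sum_s|Y_{s\sigma(s)}|\lesssim\sum_sm_{s\sigma(s)}+S\log(2A)+z$.
3. Apply it with $k=1$ after pooling the samples at each state into one group. This gives $\sum_s|Y_s|\lesssim q+S+z$.

Use the first bound if $C\le A$ and the second otherwise. Since $w/C$ is a convex combination of indicators of selections, we obtain

$$|\langle wh\,Nf\rangle|+|\langle h\,Nf\rangle|\le K\Big(\langle(w+1)\bar\Gamma f\rangle+\frac{HC(SL_C+z)}T\Big).$$

Replace $f$ by $(\lambda/K)f$ and divide by $\lambda/K$ to get (a).

*(b)* Fix $f\in\{v,v^2\}$ and a state $s$, and let $a_0$ maximize $m_{sa}$. Order the samples at $s$ by action. For $a\ne a_0$, including $a=\emptyset$, the quantity $Y_s-Y_{sa}$ is a signed sum of at most three partial sums, and $m_s\le2(m_s-m_{sa})$.

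Apply Bernstein's inequality to these partial sums, and separately to $Y_s-Y_{sa_0}$. With probability at least $1-4e^{-t}$,

$$|Y_s-Y_{sa}|\le6\sqrt{(m_s-m_{sa})t}+3t\qquad\text{for all }a\in\mathcal A\cup\{\emptyset\}.$$

Let $t_s$ be the least $t\ge0$ for which this holds. The $t_s$ are independent and $\mathbb Ee^{t_s/2}\le5$. Hence $\sum_st_s\le2(S\log5+z)$ with probability at least $1-e^{-z}$. Moreover,

$$2|Y_s-Y_{sa}|\le\lambda(m_s-m_{sa})+42\,t_s/\lambda.$$

Average over $a$ with weights $w(s,a)/C$, putting the remaining weight on $\emptyset$. Summing over $s$ and multiplying by $H/T$ gives (b).

*(c)* We no longer condition on the pairs. Apply Lemma C.2 to $X=\frac12(\mathbb Af+(1-\gamma)\rho f)$. It is centered by (2.2) for $\pi_b$, and $2X^2\le\Gamma f+(1-\gamma)^2(\rho f)^2$. Multiply the resulting bound by $2H/T$.

*(d)* Apply Lemma C.2 to $X=(w^\star-1)\mathbb Af/(2C^\star)$. Subtracting (2.2) for $\pi_b$ from (2.2) for $\pi^\star$ shows that $X$ is centered. For every $C\ge C^\star$, (B.2) and (B.3) give $X^2\le\omega\,\Gamma f/(4C^\star)$, where $\omega$ is the weight attached to $w^\star$. Multiply the resulting bound by $2C^\star H/T$. ∎

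### C.2. Proof of Proposition 3.1

Work on the event of Lemma C.3. The rest of the argument is deterministic. Fix $C\ge1$, $\lambda\le1/300$ and $w\in\mathcal W_C$. Take $\beta=K_0\zeta$, so that $\lambda\epsilon\le\beta$. Write $D=\mathrm{RSD}(w)$. By (3.1) applied to $\pm f$,

$$|\langle(w-1)\mathbb Af\rangle|\le D+\lambda\langle\omega\,\Gamma f\rangle\qquad(f\in\mathcal F).\tag{C.3}$$

Let $\Delta=(1-\gamma)(V^\star-Q^\star)\ge0$. Then $\hat G=\langle\Delta\rangle$, and the Bellman equation reads

$$-\bar{\mathbb A}v=r/H+\Delta.\tag{C.4}$$

**Step 1: the energy of $v$ under $\omega$ is of order $\epsilon$.** Put $\mathcal V=\langle\omega\,\bar\Gamma v\rangle$. Both $\omega$ and $w-1$ have the form $\epsilon w\pm(1-w/C)$. Add $\epsilon$ times (a) to (b), and use $\omega+\epsilon\le2\omega$. This gives

$$|\langle\phi\,h\,Nf\rangle|\le2\lambda\langle\omega\,\bar\Gamma f\rangle+2\beta\qquad\text{for }\phi\in\{\omega,w-1\},\ f\in\{v,v^2\},\ h\in\mathcal F.\tag{C.5}$$

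By (B.1), (B.2) and (C.5),

$$\langle\omega\,\Gamma v\rangle\le(1+12\lambda)\mathcal V+6\beta\le2\mathcal V+6\beta.\tag{C.6}$$

So for $f\in\{v,v^2\}$ we have $\langle\omega\bar\Gamma f\rangle\le4\mathcal V$ and $\langle\omega\Gamma f\rangle\le8\mathcal V+24\beta$. The second identity of (B.3), together with (c), (C.3) and $\epsilon\le\omega$, gives

$$|\langle\omega\,\mathbb Af\rangle|\le2\epsilon|\langle\mathbb Af\rangle|+|\langle(w-1)\mathbb Af\rangle|\le4\epsilon+D+2\beta+3\lambda\langle\omega\,\Gamma f\rangle.$$

Removing the noise with (C.5) yields

$$|\langle\omega\,\bar{\mathbb A}f\rangle|\le4\epsilon+D+5\beta+32\lambda\mathcal V\qquad(f\in\{v,v^2\}).\tag{C.7}$$

By (B.1), (C.4) and $0\le v\le1$, we have pointwise

$$\bar\Gamma v+\Delta=\bar{\mathbb A}(v^2)+2v\,(r/H+\Delta)+\Delta\le\bar{\mathbb A}(v^2)-3\bar{\mathbb A}v.$$

Multiply by $\omega$, apply $\langle\cdot\rangle$, and use (C.7). Since $128\lambda\le1/2$, the term in $\mathcal V$ on the right can be absorbed, leaving

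$$\mathcal V+\langle\omega\Delta\rangle\le32\epsilon+8D+40\beta.\tag{C.8}$$

**Step 2: the objective controls the weighted gap.** By (C.4), $r/H+\Delta=Nv-\mathbb Av$. Apply (C.3), (C.5) and (C.6), and then (C.8):

$$\big|\langle(w-1)(r/H+\Delta)\rangle\big|\le D+4\lambda\mathcal V+(2+6\lambda)\beta\le\tfrac32D+131\beta.$$

Since $\langle(w-1)r/H\rangle=\Phi(w)+2D$, this says

$$\big|\Phi(w)+2D+\langle w\Delta\rangle-\hat G\big|\le\tfrac32D+131\beta.\tag{C.9}$$

Suppose $C\ge C^\star$ and take $w=w^\star$. Then $w^\star\Delta=0$, and $D\le\beta$ by (d). Hence $\Phi(w^\star)\ge\hat G-135\beta$, which is part (ii) with $\alpha=135K_0$.

For general $w$, (C.9) gives

$$\langle w\Delta\rangle+\tfrac12D+\beta\le\hat G-\Phi(w)+\alpha\zeta.\tag{C.10}$$

**Step 3: the output weights nearly satisfy the true flow equation.** Put $\xi=35\lambda\le1$, $u=w+\xi$ and $\mathcal E(f)=\langle(w+1)\bar\Gamma f\rangle$. By (B.1), (B.2) and (a),

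$$\langle(w+1)\Gamma f\rangle\le(1+6\lambda)\mathcal E(f)+3\beta\le2\mathcal E(f)+3\beta\qquad(f\in\mathcal F).$$

Now let $0\le f\le1$, and decompose

$$\langle u\,\bar{\mathbb A}f\rangle=\langle(w-1)\mathbb Af\rangle+(1+\xi)\langle\mathbb Af\rangle-\langle u\,Nf\rangle.$$

Bound the three terms by (C.3), (c) and (a), respectively. We have $\omega\le w+1$, $(\rho f)^2\le\rho f$ and $(1+\xi)(1-\lambda)\ge1$. Therefore

$$\rho f+\langle u\,\bar{\mathbb A}f\rangle\le D+3\lambda\langle(w+1)\Gamma f\rangle+\lambda\mathcal E(f)+3\beta\le D+7\lambda\,\mathcal E(f)+4\beta.\tag{C.11}$$

**Step 4: from the weighted gap to the true loss.** Let $g=(1-\gamma)(V^\star-V_{\pi_w})\in[0,1]^{\mathcal S}$. This function depends on the data, which is allowed because (C.11) holds for all such $f$.

The Bellman equations give $\sum_a\pi_w(a\mid s)(\bar{\mathbb A}g+\Delta)(s,a)=0$ at every state. At sampled states, $\pi_w(a\mid s)$ is proportional to $n(s,a)u(s,a)$. Writing $U=\langle u\Delta\rangle$, we get

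$$-\langle u\,\bar{\mathbb A}g\rangle=U,\qquad-\langle u\,g\,\bar{\mathbb A}g\rangle=\langle u\,g\,\Delta\rangle\le U.$$

We have $\xi(w+1)\le u$. By (B.1), (B.2) and (C.11) at $f=g^2$,

$$35\lambda\,\mathcal E(g)\le\langle u\,\bar\Gamma g\rangle\le\langle u\,\bar{\mathbb A}(g^2)\rangle+2U\le D+28\lambda\,\mathcal E(g)+4\beta+2U.$$

Hence $7\lambda\mathcal E(g)\le D+4\beta+2U$. Substituting this into (C.11) at $f=g$ gives

$$\rho g\le3U+2D+8\beta.$$

Finally, $1\le w+\omega$ by (B.3). With (C.8) and $\lambda\epsilon\le\beta$, this yields

$$U\le2\langle w\Delta\rangle+35\lambda\langle\omega\Delta\rangle\lesssim\langle w\Delta\rangle+D+\beta.$$

Since $J(\pi^\star)-J(\pi_w)=H\rho g$, part (i) follows from (C.10). ∎

## D. Proofs of Theorems 4.2 and 4.3

The choice (3.2) satisfies $\lambda\le1/300$ and

$$\lambda\epsilon+\tau/\lambda\lesssim\sqrt{\tau\epsilon}+\tau.\tag{D.1}$$

We also have

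$$\min\{1,\sqrt{\tau\epsilon}+\tau\}\lesssim\sqrt{\frac{H(C-1)(SL_C+\iota)}T}+\frac{H(S+\iota)}T.\tag{D.2}$$

Indeed, the first term on the right equals $\sqrt{\tau\epsilon}$. If $C\le2$, then $\tau\lesssim H(S+\iota)/T$. If $C\ge2$, then $\min\{1,\tau\}\le\sqrt\tau\le\sqrt{2\tau\epsilon}$.

*Proof of Theorem 4.2.* We have $\Phi(\hat w)\ge\Phi(w^\star)$. By Proposition 3.1 and (D.1), for each $z\ge0$, with probability at least $1-e^{-z}$,

$$J(\pi^\star)-J(\hat\pi)\lesssim H\zeta\lesssim H(1+z)(\sqrt{\tau\epsilon}+\tau).$$

Integrate this tail bound. Then use $J(\pi^\star)-J(\hat\pi)\le H$ and (D.2) with $\iota=0$. ∎

*Proof of Theorem 4.3.* If $C^\star>1+T$, the claimed bound is $\gtrsim H$ and there is nothing to prove. Otherwise, let $C$ be the least grid point with $C\ge C^\star$.

Apply Proposition 3.1 with $z=\iota$, so that the score of each run equals its value of $\Phi(\hat w)-\alpha\zeta$. Let $\zeta_C$ be the value of $\zeta$ in the run at $C$. By part (ii), that run has score at least $\hat G-2\alpha\zeta_C$, and hence so does the selected run. Part (i), applied to the selected run, gives

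$$J(\pi^\star)-J(\hat\pi)\lesssim H\zeta_C.$$

Now apply (D.1), the trivial bound $H$, and (D.2). Either $C-1\le2(C^\star-1)$, in which case $L_C\lesssim L_{C^\star}$, or $C=1+1/T$, in which case the second term of (D.2) dominates the first up to a constant. The theorem follows in both cases. ∎

## E. Proofs of Theorem 4.4 and Proposition 5.1

All instances have a start state $s_0$, absorbing states $s_+$ and $s_-$, and $S'=S-3\ge S/4$ decision states. The reward is $1$ at $s_+$ and $0$ elsewhere. At the absorbing states, both $\pi^\star$ and $\pi_b$ play action $1$. At the other states, any action not described leads to $s_-$.

### E.1. A testing bound

Let $2\le k\le A$. At each decision state $s$, draw $a_s$ independently and uniformly from $\{1,\dots,k\}$. An action $a\le k$ leads to $s_+$ with probability $\frac12+d\,\mathbb 1\{a=a_s\}$, and otherwise to $s_-$. The next lemma is a standard use of Fano's method.

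**Lemma E.1.** *Suppose the sampling distribution does not depend on $(a_s)$ and gives mass $\nu/T$ to each of these $S'k$ pairs. If $d=\min\{\frac12,\frac15\sqrt{\log k/\nu}\}$, then every algorithm has $\mathbb E\,\hat\pi(a_s\mid s)\le3/4$ at each decision state.*

*Proof.* Condition on the planted actions at the other states. Let $\mathbb P_a$ be the law of the batch when $a_s=a$. Let $\mathbb P_0$ be its law with the same sampling distribution and all $k$ actions at $s$ fair. Writing $\mathrm{kl}$ for the Bernoulli divergence,

$$\mathrm{KL}(\mathbb P_a\|\mathbb P_0)=\nu\,\mathrm{kl}(\tfrac12+d\,\|\,\tfrac12)\le4\nu d^2\le0.16\log k.$$

Let $p$ be the probability that an action drawn from $\hat\pi(\cdot\mid s)$ equals $a_s$. Under $\mathbb P_0$ this probability is $1/k$, so data processing gives $\mathrm{kl}(p\|1/k)\le0.16\log k$.

On the other hand, $\mathrm{kl}(\frac34\|\frac1k)\ge\frac16\log k$. For $k=2$ the left side exceeds $0.13$, and for $k\ge3$ it is at least $\frac34\log k-0.57$. Hence $p\le3/4$. ∎

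### E.2. Proof of Theorem 4.4

**The square-root term.** Let $C>1$, $\theta=\min\{1,C-1\}$ and $k=\min\{A,\max\{2,\lfloor C\rfloor\}\}$. Then

$$\theta(k-1)\le C-1\le\theta C,\qquad\log k\gtrsim L_C.$$

Let $\rho$ be the point mass at $s_0$, where the two actions are as follows.

- Action $1$ leads to a uniform decision state with probability $\theta$, and otherwise to $s_+$.
- Action $2$ leads to a uniform decision state with probability $\theta(k-1)/(C-1)$, and otherwise to $s_-$.

Whatever a policy does at the decision states, action $1$ is best at $s_0$. So $\pi^\star$ plays action $1$ and then $a_s$.

At $s_0$, the behavior policy plays action $1$ with probability $1/C$ and action $2$ otherwise. At decision states it is uniform on $\{1,\dots,k\}$. Thus $\mu_b$ does not depend on $(a_s)$. The behavior policy reaches the decision states with total probability $\theta k/C$, so it plays each of the $S'k$ pairs with probability $\theta/(CS')$.

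Every trajectory of $\pi^\star$ therefore has exactly $1/C$ times its probability under $\pi_b$. This gives $C^\star\le C$.

Lemma E.1 applies with $\nu=\gamma\theta T/(HCS')$. Every policy $\pi$ satisfies

$$J(\pi^\star)-J(\pi)\ge H\gamma^2\theta d\cdot\frac1{S'}\sum_s\big(1-\pi(a_s\mid s)\big).$$

Averaging over $(a_s)$, some instance has expected loss

$$\ge H\gamma^2\theta d/4\ \gtrsim\ H\min\Big\{\theta,\sqrt{HS(C-1)L_C/T}\Big\}.\tag{E.1}$$

**The $1/T$ term.** We use the missing-mass construction of Rajaraman et al. (2020) and Rashidinejad et al. (2021). Let $p=\min\{1,HS'/(2T)\}$. Let $\rho$ give mass $p/S'$ to each decision state and the rest to $s_+$. At each decision state, one of two actions, chosen independently and uniformly, leads to $s_+$, and the other leads to $s_-$. Take $\pi_b=\pi^\star$, so that $C^\star=1$.

A given decision state is absent from the batch with probability at least $1-Tp/(HS')\ge1/2$. On that event, the batch is independent of its good action. The expected loss is therefore at least

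$$H\gamma p/4\ \gtrsim\ H\min\{1,HS/T\}.\tag{E.2}$$

**Combining the two.** If $C\ge2$, then $\theta=1$, and the larger of (E.1) and (E.2) gives the theorem. If $C<2$, then $L_C\asymp1$. In that case (E.1) suffices when $C-1\ge HS/T$, and (E.2) suffices otherwise. ∎

### E.3. Proof of Proposition 5.1

Use the decision states of Sec. E.1, with $\theta$ and $k$ as in the proposition. Let $\rho$ give mass $\theta/S'$ to each decision state and the rest to $s_+$.

To build $\mu_b$, start from $\mu_{\pi^\star}/C$. Add mass $\theta/(HCS')$ to each of the $k-1$ unplanted actions at each decision state. The added mass totals $(k-1)\theta/(HC)\le1-1/C$. Place any remaining mass on $(s_-,1)$.

Then $\mu_{\pi^\star}\le C\mu_b$, and $\mu_b$ does not depend on $(a_s)$. Lemma E.1 applies with $\nu=\theta T/(HCS')$. Some instance therefore has expected loss at least

$$H\gamma\theta d/4\ \gtrsim\ H\min\Big\{\theta,\sqrt{HSC\theta\log k/T}\Big\}.\qquad∎$$
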